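\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\mathop{\rm tr}}

\begin{document}
\title{Subsampled Inexact Newton methods with fewer Hessian samples than variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subsampled Newton methods are usually analysed with a Hessian sample that is positive definite, or is made so by regularization. We ask what the line search Newton-CG method of Bellavia, Kreji\'c and Krklec Jerinki\'c does when the sample size $D$ is below the dimension $n$, so that every Newton system is singular and has no solution. For generalized linear models with a fourth moment condition on the features, we prove global linear convergence in the mean square, with no regularization and no bound on the steps. For $D\le n/2$ and small forcing terms, the largest eigenvalue in the rate of the gradient method is replaced by the level at which the effective dimension is proportional to $D$. A lower bound, valid for every covariance matrix, shows that no regularized Newton step has a better guarantee per iteration, up to constant factors in the rate and in $D$. Finally, for isotropic Gaussian least squares we determine the rate, up to constants, for all $D$. It is worst at $D=n$, where the sample first becomes positive definite, and no forcing term bounded away from one prevents this.
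\end{abstract}

\section{Introduction}
We study the problem
\be\label{problem}
\min_{x\in\mathbb R^n} f(x)=E[\ell(a^Tx,b)],
\ee
where $a\in\mathbb R^n$ is a random feature vector, $b$ is its label and the loss $\ell$ is convex in its first argument. Least squares and logistic regression have this form. A subsampled Inexact Newton method draws $D$ pairs $(a_i,b_i)$ and applies the Conjugate Gradient (CG) method to
\be\label{system}
Bs=-\nabla f(x),\qquad B=\frac1D\sum_{i=1}^D\ell''(a_i^Tx,b_i)\,a_ia_i^T .
\ee
Each term has rank one, so $B$ can be singular even though $f$ is strongly convex.

Bellavia, Kreji\'c and Krklec Jerinki\'c \cite[Section 3.3]{bkk} allow for this in their method GINR-M. If CG meets zero curvature, the last CG iterate is passed to a nonmonotone line search. They prove mean square convergence when $D$ is so large that a singular sample is rare, and they control that rare event by assuming that the steps are bounded.

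For (\ref{problem}), this requires $D\ge n$. Smaller samples are of practical interest: the largest test in \cite{bkk} has $n=5000$ and starts with $600$ or $1800$ Hessian samples, and only a small ridge term keeps its matrices invertible. We therefore ask the following question. {\em What does the method do when the exit at zero curvature is the rule, and does it gain anything from the Hessian sample?}

One might expect little. For $D<n$ the system (\ref{system}) is inconsistent, CG does not find a least squares solution \cite{llr}, and its last iterate can be arbitrarily long. Nevertheless, the direction of that iterate is a good one. Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the eigenvalues of $\Sigma=E[aa^T]$. Define the effective dimension $d$ and its inverse function $\Lambda$ by
\be\label{effdim}
d(\lambda)=\sum_{i=1}^n\frac{\sigma_i}{\sigma_i+\lambda},\qquad d(\Lambda(t))=t,\quad 0<t<n .
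\ee
For $D\le n/2$ and forcing terms at most $\eta$, we prove that
\be\label{intro}
O\left(\frac{\min\{\sigma_1,\ \Lambda(\gamma D)+\eta^2\sigma_1\}}{\sigma_n}\,\log\frac1\epsilon\right)
\ee
iterations reduce the expected error to $\epsilon$. Neither $\gamma>0$ nor the constant in the rate depends on $n$, $D$ or $\Sigma$. Since $\Lambda(t)\le\frac2t\sum_{i>t/2}\sigma_i$, a small forcing term removes from the bound a number of leading eigenvalues proportional to $D$. The method has no parameter that is tuned to achieve this.

We then show that regularization cannot improve the guarantee. For Gaussian least squares with any $\Sigma$, there is a point at which no regularized subsampled Newton step removes, in expectation, more than the fraction $60\,\sigma_n/\min\{\sigma_1,\Lambda(7D)\}$ of the error.

Finally, an upper bound on $D$ is really needed in (\ref{intro}). For Gaussian least squares with $\Sigma=I$, the expected fraction of the error removed in one iteration has the exact order $(|n-D|+1)/\max\{n,D\}$. Halving the error thus takes $O(1)$ iterations if $D\le n/2$ or $D\ge2n$, and order $n$ iterations if $D=n$.

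Section 2 states the method and the deterministic properties of its step. Section 3 contains the three results above. Three lemmas on the random sample are proved in the Appendix.

\subsection{Related work}
The global rates for unregularized subsampled Newton methods in \cite{bbn,rm} need a positive lower bound on the sampled Hessian, either surely or with high probability. For smaller samples one adds a shift $\tau I$ or raises the small eigenvalues \cite{em,rm,ylz}. The resulting contraction is of order $\sigma_n/(\sigma_n+\tau)$, and the sample or sketch size that supports a given shift is governed by the effective dimension \cite{frzu,lwp}. For $D<n$ these arguments do not allow $\tau\to0$. Theorem \ref{main} obtains this order of contraction at $\tau=0$, globally, without logarithmic factors in $D$ and with only four moments. Sketches below the effective dimension are also the subject of the recent preprint \cite{finite}, with which we attempt no detailed comparison.

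Stopping CG at a direction of insufficient curvature goes back to Dembo and Steihaug \cite{ds}. Lim, Liu and Roosta \cite{llr} describe CG on inconsistent systems, and show that its last search direction is parallel to the null space component of the right-hand side. Newton-MR \cite{lr} handles singular Hessian approximations with a different inner solver and a bound on the Hessian error. The method of \cite{faithful} modifies the inner iteration to match the global rate of the gradient method. We know of no earlier rate for unmodified Newton-CG that improves on the gradient method when all sampled Hessians are singular.

Several of our ideas come from other fields. Projecting a vector away from $D<n$ samples is the Hung--Turner beamformer \cite{ht}. Derezi\'nski et al.\ \cite{dllm} show that, for sub-Gaussian samples, the mean of this projection is close to a multiple of $(\Sigma+\lambda I)^{-1}$ with $d(\lambda)=D$. Implicit regularization and a peak at $D=n$ are well known for minimum norm interpolation \cite{bllt,hmrt,nak}, and the connection is explained after Lemma \ref{ls}. For exact solves with $D\ge n$, the Beta law in Subsection 3.3 is the real version of that of Reed, Mallett and Brennan \cite{rmb}. The law of the CG residuals for Wishart matrices, and their stagnation at $D=n$, appear in Paquette and Trogdon \cite{pt}. Our contribution is the analysis of the step that truncated CG actually returns, and of the optimization method built on it.

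\section{Inexact Newton method with singular Hessian samples}
We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_H^2=u^THu$. Functions and gradients are exact, as in the local analysis and the experiments of \cite{bkk}, and so is the arithmetic. The line search uses a constant $c\in(0,1)$ and a given summable sequence $\nu_k\ge0$.

\medskip\noindent
{\bf Assumption A1.} The loss $\ell(\cdot,b)$ is twice continuously differentiable, $0\le\ell''\le M$, and $E[|\ell(0,b)|+\ell'(0,b)^2]<\infty$. For some $m>0$, we have $\nabla^2f\succeq m\Sigma$ on the set ${\cal L}=\{x: f(x)\le f(x^0)+\sum_k\nu_k\}$.

\medskip\noindent
{\bf Assumption A2.} There is an integer $h\ge2$ such that $z=\Sigma^{-1/2}a$ satisfies
$$ {\rm Var}\,\|Qz\|^2\le(h-2)\,{\rm rank}\,Q\quad\mbox{for every orthogonal projector }Q. $$

\noindent
{\bf Assumption A3.} For every $x$, the vector $y=\sqrt{\ell''(a^Tx,b)}\,a$ has a density.

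\medskip
We set $\kappa_0=M/m$. The constants $\kappa_0$ and $h$ are invariant under linear changes of variables, so they do not reflect the conditioning of $\Sigma$. The logistic loss satisfies A1 whenever ${\cal L}$ is bounded.

Conditions on projections similar to A2 are used in covariance estimation \cite{sv}. Centred Gaussian features satisfy A2 with $h=4$. If $z$ has independent centred coordinates with fourth moments at most $\mu_4$, any integer $h\ge\max\{4,\mu_4+1\}$ will do. Centred log-concave features satisfy A2 with a universal $h$, by the thin-shell theorem \cite{kl}.

For least squares, A3 says that $a$ has a density. For the logistic loss it holds if $a$ has a density, because for each label the map $a\mapsto y$ is analytic and has a nonsingular Jacobian at the origin.

Under A1, $f$ has a unique minimizer $x^*$, we have $\nabla^2f\preceq M\Sigma$ everywhere, and
\be\label{pl}
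\frac{m\sigma_n}{2}\|x-x^*\|^2\le f(x)-f(x^*)\le\frac1{2m}\|\Sigma^{-1/2}\nabla f(x)\|^2,\qquad x\in{\cal L}.
\ee

Given $B\succeq0$ and $g$, CG starts from $s_0=0$, $r_0=p_0=g$ and computes
$$
\alpha_j=\frac{\|r_j\|^2}{p_j^TBp_j},\qquad s_{j+1}=s_j+\alpha_jp_j,\qquad r_{j+1}=g-Bs_{j+1},
$$
$$
p_{j+1}=r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}\,p_j .
$$
It returns $s_j$ at the first $j$ for which
\be\label{stop}
\|r_j\|\le\eta\|g\|\qquad\mbox{or}\qquad p_j^TBp_j=0 .
\ee
This is the modified CG of \cite{bkk}, with the zero curvature test applied to the search direction. The method below, which we call GIN-S, is their GINR-M with exact $f$ and $\nabla f$ and with the lower bound on $D$ removed.

\begin{center}\fbox{\parbox{0.93\textwidth}{
{\bf Algorithm 2.1: $k$-th iteration of Method GIN-S}
\begin{description}
\item[Step 1.] Choose $\eta_k\in[0,1)$. Then draw $D$ independent copies of $(a,b)$, independently of the past, and let $B$ be as in (\ref{system}) with $x=x^k$.
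\item[Step 2.] Let $s^k$ be the output of CG for $g=-\nabla f(x^k)$ and $\eta=\eta_k$.
\item[Step 3.] Set $x^{k+1}=x^k+t_ks^k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
$$ f(x^k+ts^k)\le f(x^k)-c\,t\,g^Ts^k+\nu_k. $$
\end{description}}}\end{center}

All iterates lie in ${\cal L}$. We put $e_k=f(x^k)-f(x^*)$ and write $E_k$ for the expectation given everything that precedes the $k$-th sample. We assume $g\ne0$ in the proofs, since otherwise $x^{k+1}=x^k=x^*$.

The usual properties of CG hold for singular $B$ up to termination \cite{hs,llr}. The residuals are mutually orthogonal. The iterate $s_j$ maximizes $2g^Tu-u^TBu$ over ${\cal K}_j={\rm span}\{g,\dots,B^{j-1}g\}$, and the maximum equals $g^Ts_j=s_j^TBs_j$. There are at most ${\rm rank}\,B\le D$ iterations.

Suppose that $Bg\ne0$. Call a positive eigenvalue of $B$ {\em relevant} if its eigenspace is not orthogonal to $g$. Let $\delta$ be the smallest relevant eigenvalue, let $P$ be the orthogonal projector onto $\ker B$, and set
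$$ \beta=\frac{g^TBg}{\|g\|^2},\qquad \omega_j=\alpha_j\|r_j\|^2,\qquad v_j=\frac{s_j}{g^Ts_j}. $$

\begin{lem}\label{cg}
For every computed iterate with $j\ge1$,
\be\label{vnorm}
\|v_j\|^2=\sum_{i=0}^{j-1}\left(\frac{\omega_i+\dots+\omega_{j-1}}{\omega_0+\dots+\omega_{j-1}}\right)^2\frac1{\|r_i\|^2},
\ee
and this quantity increases with $j$. If $s$ is the output of CG and $v=s/g^Ts$, then
\be\label{three}
\|Pg\|\,\|v\|\le1,\qquad \|g\|^2\,v^TBv\le\beta,\qquad \|Pg\|^2\,v^TBv\le\eta^2\beta+\delta .
\ee
\end{lem}

{\em Proof.} The recurrence gives $p_l=\|r_l\|^2\sum_{i\le l}r_i/\|r_i\|^2$. Hence
$$ s_j=\sum_{i<j}(\omega_i+\dots+\omega_{j-1})\frac{r_i}{\|r_i\|^2},\qquad g^Ts_j=\omega_0+\dots+\omega_{j-1}, $$
and (\ref{vnorm}) follows by orthogonality. Each fraction in parentheses lies in $[0,1]$ and is nondecreasing in $j$.

Since $Pr_i=Pg$, we have $r_i^TPg=\|Pg\|^2$. Bessel's inequality then gives $\|Pg\|^4\sum_{i<j}\|r_i\|^{-2}\le\|Pg\|^2$, which proves the first bound in (\ref{three}). The second holds because $v^TBv=1/g^Ts$ and $g^Ts\ge\omega_0=\|g\|^2/\beta$.

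Let $s=s_j$. If the residual test in (\ref{stop}) holds, then $\|Pg\|=\|Pr_j\|\le\eta\|g\|$, and the third bound follows from the second. Otherwise $Bp_j=0$. Let $\delta_1,\dots,\delta_l$ be the distinct relevant eigenvalues. We have $p_j=\pi(B)g$ for a polynomial $\pi$ of degree exactly $j$. It vanishes at every $\delta_i$, so $j\ge l$. The polynomial $q(t)=(1-\prod_i(1-t/\delta_i))/t$ has degree $l-1$, and $q(0)=\sum_i1/\delta_i$. Thus $u=q(B)g=q(0)Pg+B^+g$ belongs to ${\cal K}_j$, where $B^+$ is the pseudoinverse. Therefore
$$ g^Ts\ge2g^Tu-u^TBu=2q(0)\|Pg\|^2+g^TB^+g\ge\|Pg\|^2/\delta. \qquad\Box $$

\begin{lem}\label{ls}
Suppose that A1 holds and $Bg\ne0$, and let $v=s^k/g^Ts^k$. Then
$$ f(x^{k+1})\le f(x^k)+\nu_k-\frac{c(1-c)}{\max\{v^TBv,\ Mv^T\Sigma v\}} . $$
\end{lem}

{\em Proof.} As $\nabla^2f\preceq M\Sigma$, the test in Step 3 holds for all $0<t\le2(1-c)g^Ts^k/(M\|s^k\|_\Sigma^2)$. So $t_k\ge\min\{1,(1-c)g^Ts^k/(M\|s^k\|^2_\Sigma)\}$. Insert this in the test and use $g^Ts^k=1/v^TBv$. $\Box$

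\medskip
The two lemmas have a statistical reading. On the hyperplane $g^Tv=1$, CG reduces the training error $v^TBv$, while the progress of the outer iteration also depends on the test error $v^T\Sigma v$. The shortest vector of the hyperplane with zero training error is $Pg/\|Pg\|^2$. By (\ref{three}), the normalized step is never longer than this interpolator, however long $s^k$ may be.

\section{Mean square convergence}

\subsection{Small Hessian samples - global rate}
In this subsection $n\ge4h$ and $1\le D\le n-h$. We set
$$
K=32h^2\kappa_0^2,\qquad\gamma=\frac1{36K},\qquad\lambda=\Lambda(\gamma D),\qquad D'=\min\left\{D,\left\lfloor\frac n{4h}\right\rfloor\right\},
$$
$$
\theta=\prod_{j=0}^{D-1}\left(1-\frac h{n-j}\right)=\prod_{i=0}^{h-1}\frac{n-D-i}{n-i}.
$$
No attempt is made to optimize the constants. Note that $D'\ge D/(8h)$, and that $\theta\ge4^{-h}$ when $D\le n/2$. Also $\lambda\ge\sigma_n$, because $d(\sigma_n)\ge n/2$.

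In the next three lemmas, $x\in{\cal L}$ and $g\neq0$ are fixed. Let $w=\Sigma^{-1/2}g$ and $z_i=\Sigma^{-1/2}a_i$. Let $Q_j$ be the orthogonal projector onto $\{z_1,\dots,z_j\}^\perp$, and put $Z_j=\|Q_jw\|^2/\|w\|^2\in[0,1]$. The first lemma says that $\ker B$ retains a share of the gradient. The second implies that $f$ has little curvature on $\ker B$, and the third bounds the term $\delta$ in (\ref{three}).

\begin{lem}\label{kernel}
We have $\|Pg\|^2\ge\sigma_n\|w\|^2Z_D$. Under A2, for $j<D$,
$$ E[Z_{j+1}\mid(a_i,b_i)_{i\le j}]\ge\left(1-\frac h{n-j}\right)Z_j . $$
\end{lem}

\begin{lem}\label{deflation}
Under A1 and A2 there is an event ${\cal G}$, determined by the first $D'$ pairs and of probability at least $2/3$, on which $m\Sigma\preceq KB+M\lambda I$.
\end{lem}

\begin{lem}\label{smalleig}
Under A1 and A3, $Bg\ne0$ almost surely and $E\delta\le M\lambda$.
\end{lem}

\begin{teo}\label{main}
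Suppose that A1--A3 hold, $n\ge4h$ and $1\le D\le n-h$. Then the iterates of GIN-S satisfy
\be\label{rate}
E_k[e_{k+1}]\le(1-\rho(\eta_k))\,e_k+\nu_k
\ee
for every $k$, where
$$
\rho(\eta)=\frac{c(1-c)\,\theta^2}{150\,h^2\kappa_0^4}\cdot\frac{\sigma_n}{\min\{\sigma_1,\ \Lambda(\gamma D)+\eta^2\sigma_1\}} .
$$
\end{teo}

{\em Proof.} We condition on the past and write $E$ for $E_k$ and $\eta$ for $\eta_k$. Define
$$ R=\min\left\{\beta+M\sigma_1,\ \ \kappa_0\left(K(\eta^2\beta+\delta)+M\lambda\right)\right\}. $$
On ${\cal G}$ we have $\|Pg\|^2\max\{v^TBv,Mv^T\Sigma v\}\le R$. For the first term of the minimum, this follows from the first two bounds in (\ref{three}). For the second term, it follows from the first and third bounds and Lemma \ref{deflation}. Off ${\cal G}$ we still have $e_{k+1}\le e_k+\nu_k$. Lemmas \ref{ls} and \ref{kernel} and (\ref{pl}) therefore give
\be\label{pathwise}
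e_{k+1}\le e_k+\nu_k-2c(1-c)\,m\sigma_n\,e_k\,\frac{Z_D1_{\cal G}}R .
\ee

We bound the numerator and the denominator in turn. Since $D'\le n/(4h)\le n/8$, Lemma \ref{kernel} yields $EZ_{D'}\ge1-hD'/(n-D')\ge2/3$. Hence $E[Z_{D'}1_{\cal G}]\ge1/3$. The event ${\cal G}$ depends only on the first $D'$ pairs, so we may apply Lemma \ref{kernel} for $j=D',\dots,D-1$ and obtain
$$ E[Z_D1_{\cal G}]\ge\theta/3 . $$
Next, $E\beta=g^T\nabla^2f(x^k)g/\|g\|^2\le M\sigma_1$. Together with Lemma \ref{smalleig} and $K+1\le33h^2\kappa_0^2$, this gives
$$ ER\le33h^2\kappa_0^3M\min\{\sigma_1,\lambda+\eta^2\sigma_1\}. $$
By the Cauchy--Schwarz inequality and $\sqrt{Z_D}\ge Z_D$,
$$ E\left[\frac{Z_D1_{\cal G}}R\right]\ge\frac{(E[\sqrt{Z_D}\,1_{\cal G}])^2}{ER}\ge\frac{\theta^2}{9\,ER}. $$
Taking expectations in (\ref{pathwise}) proves (\ref{rate}), since $2/297\ge1/150$. $\Box$

\begin{cor}\label{complexity}
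Under the conditions of Theorem \ref{main}, $E\|x^k-x^*\|^2\to0$ for any choice of the forcing terms. If $\eta_k\le\eta$ and $\nu_k\le\bar\nu\,2^{-k}$, then
$$ \frac{m\sigma_n}2\,E\|x^k-x^*\|^2\le Ee_k\le(1-\rho(\eta))^k(e_0+4\bar\nu). $$
\end{cor}

{\em Proof.} Let $\rho=\rho(\eta)$, with $\eta=1$ for the first claim. By (\ref{rate}),
$$ Ee_k\le(1-\rho)^ke_0+\sum_{j<k}(1-\rho)^{k-1-j}\nu_j. $$
The right-hand side tends to zero because $\nu_j\to0$. As $\lambda\ge\sigma_n$, we have $\rho\le1/4$. If $\nu_j\le\bar\nu2^{-j}$, the sum is therefore at most $\frac43(1-\rho)^k\bar\nu\sum_j(2/3)^j=4\bar\nu(1-\rho)^k$. Now use (\ref{pl}). $\Box$

\medskip
This proves (\ref{intro}). For $D\le n/2$ the bound has at worst the order $\sigma_1/\sigma_n$ of the gradient method, whatever the forcing terms. The full gain is obtained once $\eta^2\le\Lambda(\gamma D)/\sigma_1$. For example, let $\sigma_i=i^{-p}$ with $p>1$ and let $\eta\le D^{-p/2}$. Then $O((n/D)^p\log(1/\epsilon))$ iterations suffice, while the condition number is $n^p$.

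The result does not depend on meeting exactly zero curvature. It is unchanged by an arbitrarily small shift, and A3 is then unnecessary. In particular, the next statement covers finite sums whose empirical distribution satisfies A1 and A2, when they are sampled with replacement.

\begin{cor}
Let CG be applied to $B_\tau=B+\tau I$, where $0<\tau\le M\min\{\sigma_1,\lambda\}/2$. Then Theorem \ref{main} and Corollary \ref{complexity} hold without A3.
\end{cor}

{\em Proof.} Keep $P$ and $\beta$ as defined from $B$. Then $\|Pg\|^2\le\tau g^TB_\tau^{-1}g$. The normalized exact solution $\bar v=B_\tau^{-1}g/g^TB_\tau^{-1}g$ satisfies $\tau\|\bar v\|^2\le\bar v^TB_\tau\bar v=1/g^TB_\tau^{-1}g$. By the monotonicity in Lemma \ref{cg}, $\|v\|\le\|\bar v\|$, so $\|Pg\|\,\|v\|\le1$. As before, $\|g\|^2\le(\beta+\tau)g^Ts$. With the final residual $r$,
$$ \|Pg\|^2\le\tau(g^Ts+r^TB_\tau^{-1}r)\le\tau g^Ts+\eta^2\|g\|^2\le(\eta^2\beta+2\tau)\,g^Ts . $$
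Thus (\ref{three}) holds for $B_\tau$, with $\beta+\tau$ in the second bound and $2\tau\le M\lambda$ in place of $\delta$. The estimate of $ER$ remains valid, and Lemmas \ref{kernel} and \ref{deflation} do not use A3. $\Box$

\subsection{Comparison with regularized steps - a lower bound}
From now on $\ell(t,b)=(t-b)^2/2$, $Eb^2<\infty$ and $a\sim N(0,\Sigma)$. Then $f(x)-f(x^*)=\frac12\|x-x^*\|_\Sigma^2$, and A1--A3 hold with $m=M=1$ and $h=4$. Call a step $s$ {\em admissible} if
\be\label{adm}
s\in{\rm span}\{g,a_1,\dots,a_D\}\qquad\mbox{and}\qquad-g^Ts+\tfrac12s^TBs\le0 .
\ee
The second condition says that $s$ does not increase the subsampled Newton model.

The step $t_ks^k$ of GIN-S is admissible. So is $\varphi(B)g$ for every function $\varphi\ge0$ with $t\varphi(t)\le2$. This includes the shifted step $(B+\tau I)^{-1}g$ for any $\tau>0$, the pseudoinverse step and the steps obtained by raising small eigenvalues, each with any step length in $[0,2]$. The choice among them may use the sample and full knowledge of $f$.

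\begin{teo}\label{lower}
For every $\Sigma\succ0$ and $1\le D<n/7$ there is a point $x\ne x^*$ at which
$$ E\left[\sup_{s\ {\rm admissible}}\big(f(x)-f(x+s)\big)\right]\le\frac{60\,\sigma_n}{\min\{\sigma_1,\Lambda(7D)\}}\,\big(f(x)-f(x^*)\big). $$
\end{teo}

{\em Proof.} Let $\mu=\min\{\sigma_1,\Lambda(7D)\}$, so that $d(\mu)\ge7D$. We may assume $\mu\ge\sigma_n$, since the claim is trivial otherwise. Work in an orthonormal eigenbasis of $\Sigma$ and write $s_{(l)}$ for the coordinates of $s$. Choose $x$ so that $g=(\varepsilon,0,\dots,0,1)^T$, where $\varepsilon=\sqrt{\sigma_1/\mu}\ge1$. Then $f(x)-f(x^*)\ge1/(2\sigma_n)$.

Let $A$ be the matrix with rows $a_i^T$. Its columns are $\sqrt{\sigma_l}\,\zeta_l$, with independent $\zeta_l\sim N(0,I_D)$. Put
$$ G=\sum_{1<l<n}\sigma_l\zeta_l\zeta_l^T,\qquad\xi=\sqrt{\sigma_n}\,\zeta_n-\sqrt\mu\,\zeta_1,\qquad T=D+\|\zeta_1\|^2+\|\zeta_n\|^2 . $$
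For $s=\alpha g+A^Tu$, direct substitution gives
$$ g^Ts=(\varepsilon+\varepsilon^{-1})s_{(1)}+\xi^Tu,\qquad Gu=As-\sqrt{\sigma_1}\,s_{(1)}\zeta_1-\sqrt{\sigma_n}\,s_{(n)}\zeta_n . $$
Moreover $\|s\|^2_{\Sigma+B}\ge\|As\|^2/D+\sigma_1s_{(1)}^2+\sigma_ns_{(n)}^2$. It follows that $\|Gu\|^2\le T\|s\|_{\Sigma+B}^2$ and
$$ (g^Ts)^2\le\Gamma\,\|s\|^2_{\Sigma+B},\qquad\Gamma=\frac8\mu+2T\,\|G^{-1}\xi\|^2 . $$
If $s$ is admissible, then
\be\label{gamma}
f(x)-f(x+s)=g^Ts-\tfrac12\|s\|_\Sigma^2\le2g^Ts-\tfrac12\|s\|_{\Sigma+B}^2\le2\Gamma .
\ee

It remains to bound $E\Gamma$. Since $\sum_{1<l<n}\sigma_l/(\sigma_l+\mu)\ge7D-2\ge5D$, there are numbers $c_l\in[0,1]$ with $\mu c_l\le\sigma_l$ and $\sum_{1<l<n}c_l=5D$. The vector $(c_l)$ is a convex combination of $0$--$1$ vectors with exactly $5D$ ones. The function $X\mapsto\tr X^{-2}$ is convex and decreasing on positive definite matrices. Hence $E\tr G^{-2}\le\mu^{-2}E\tr W^{-2}$, where $W$ is a standard $D\times D$ Wishart matrix with $5D$ degrees of freedom. The second moment of the inverse Wishart law \cite{vr} is
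$$ EW^{-2}=\frac{5D-1}{4D(4D-1)(4D-3)}\,I\preceq\frac1{3D^2}\,I . $$
By rotation invariance $EG^{-2}$ is a multiple of $I$, so $EG^{-2}\preceq I/(3D^2\mu^2)$.

The pair $(\xi,T)$ is independent of $G$, and
$$ E[T\|\xi\|^2]=(\sigma_n+\mu)(3D^2+2D)\le10\mu D^2. $$
Thus $E\Gamma\le8/\mu+20/(3\mu)\le15/\mu$. By (\ref{gamma}), the expected decrease is at most $30/\mu\le(60\sigma_n/\mu)(f(x)-f(x^*))$. $\Box$

\medskip
For small forcing terms, Theorems \ref{main} and \ref{lower} agree for every spectrum, up to constant factors in the rate and in the sample size. Theorem \ref{lower} concerns one iteration from the worst point. It does not exclude gains from momentum or from reusing earlier samples.

\subsection{Hessian samples of size close to the dimension}
The factor $\theta$ in Theorem \ref{main} degenerates as $D$ approaches $n$. The next theorem shows that the method does slow down there, even when the condition number is one.

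\begin{teo}\label{peak}
Let $\Sigma=I$, $n\ge2$, $D\ge1$ and $\eta_k\le\bar\eta$, where $\bar\eta\in(0,1)$. Put
$$ \phi=\frac{|n-D|+1}{\max\{n,D\}} . $$
There is a constant $C$, depending only on $\bar\eta$, such that the iterates of GIN-S satisfy
$$ (1-C\phi)\,e_k\le E_k[e_{k+1}]\le\left(1-\frac{c(1-c)}4\,\phi\right)e_k+\nu_k . $$
The left inequality holds for any choice of the step lengths.
\end{teo}

{\em Proof.} The law of $B$ is rotation invariant and the output of CG is homogeneous in $g$. We may therefore compute $v$, $r_j$ and $\omega_j$ for $g=(1,0,\dots,0)^T$. With this normalization, exact minimization along $s^k$ and Lemma \ref{ls} give
\be\label{twosided}
\left(1-\|v\|^{-2}\right)e_k\le e_{k+1}\le\left(1-\frac{2c(1-c)}{\max\{\beta,\|v\|^2\}}\right)e_k+\nu_k .
\ee

{\em The right inequality.} Write the sample matrix as $A=[\zeta,\tilde A]$, where $\zeta$ is its first column. Let $\bar v$ be the vector with first coordinate $1$ and remaining coordinates $-\tilde A^+\zeta$. Almost surely, $\bar v=Pg/\|Pg\|^2$ if $D<n$, and $\bar v=B^{-1}g/g^TB^{-1}g$ if $D\ge n$. In both cases Lemma \ref{cg} gives
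$$ \|v\|^{-2}\ge U:=(1+\|\tilde A^+\zeta\|^2)^{-1}. $$
Let $p=\min\{D,n-1\}$ and $q=\max\{D,n-1\}$. By the singular value decomposition, $\|\tilde A^+\zeta\|^2$ has the law of $\zeta'^TW^{-1}\zeta'$. Here $\zeta'\sim N(0,I_p)$, and $W$ is an independent standard Wishart matrix with $q$ degrees of freedom. By Hotelling's theorem \cite[Section 3.2]{muir}, this is the law of a ratio $\chi^2_p/\chi^2_{q-p+1}$ of independent variables. So $U$ has a Beta law, and
\be\label{beta}
EU=\frac{q-p+1}{q+1}\ge\frac\phi2 .
\ee
The variable $\beta=\|\zeta\|^2/D$ is independent of $(\zeta/\|\zeta\|,\tilde A)$, so $E[U\mid\beta]$ is nonincreasing in $\beta$. Also $\Pr(\beta\le2)\ge1/2$. Consequently
$$ E\,\frac1{\max\{\beta,\|v\|^2\}}\ge\frac12E[U1_{\{\beta\le2\}}]\ge\frac14EU\ge\frac\phi8, $$
and the right inequality follows from (\ref{twosided}).

{\em The left inequality.} We must show that $E\|v\|^{-2}\le C\phi$. Since $\|v\|\ge1$, we may assume $\phi\le1/4$. Let $L=\max\{n,D\}$, and note that $\phi\ge1/L$.

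Alternating left and right Householder reflections, with the right ones fixing $g$, reduce $A$ to upper bidiagonal form \cite{de,pt}. The squares of the diagonal and superdiagonal entries are independent variables
$$ X_j\sim\chi^2_{D-j},\qquad Y_j\sim\chi^2_{n-1-j},\qquad0\le j<\min\{D,n-1\}. $$
This reduction is valid for any shape of $A$. After division by $\sqrt D$, it gives the Cholesky factor of the Lanczos matrix of $(B,g)$, whose entries are $\alpha_j^{-1/2}$ and $\alpha_j^{-1/2}\|r_{j+1}\|/\|r_j\|$. So CG, run without the residual test, meets no zero curvature at these indices, and
$$ \alpha_j=D/X_j,\qquad\|r_{j+1}\|^2=\|r_j\|^2\,Y_j/X_j . $$
Let $S_i$ be the sum of the first $i$ terms of the sequence $-\ln X_0,\ln Y_0,-\ln X_1,\ln Y_1,\dots$. Then $\ln\|r_j\|^2=S_{2j}$ and $\ln\omega_j=\ln D+S_{2j+1}$.

For $j\le L/4$, the degrees of freedom of $X_j$ and $Y_j$ lie in $[L/2,L]$ and differ by at most $\phi L$. The variable $\ln\chi^2_l$ has mean $\ln l+O(1/l)$, variance $O(1/l)$ and fourth cumulant $O(1/l^3)$. Hence there is an absolute constant $C_0\ge4$ such that, for $j\le L/4$,
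$$ |ES_{2j}|\le C_0j\phi,\qquad|E\ln\omega_j|\le C_0j\phi+C_0,\qquad E(S_{2j}-ES_{2j})^4\le\frac{C_0j^2}{L^2}. $$

Put $\varepsilon=\min\{1,\ln(1/\bar\eta)\}$ and $J_0=\lfloor\varepsilon/(C_0\phi)\rfloor\le L/4$. For $1\le J\le J_0$, let ${\cal E}_J$ be the event that $|S_i-ES_i|<\varepsilon$ for all $i\le2J$. These events decrease with $J$, and Doob's inequality gives
$$ \Pr({\cal E}_J^c)\le\frac{C_0J^2}{\varepsilon^4L^2}. $$
On ${\cal E}_J$ we have $\bar\eta<\|r_j\|<3$ and $|\ln\omega_j|\le C_0+2$ for all $j<J$. CG therefore performs at least $J$ iterations, and (\ref{vnorm}) yields
$$ \|v\|^2\ge\|v_J\|^2\ge c_0\sum_{i<J}\left(\frac{J-i}J\right)^2\ge\frac{c_0J}3 $$
with an absolute constant $c_0>0$.

Let $J^*$ be the largest $J\le J_0$ for which ${\cal E}_J$ holds, with $J^*=0$ if there is none. Then $\|v\|^{-2}\le C_1/(J^*+1)$ with an absolute constant $C_1$. Finally,
$$ E\frac1{J^*+1}=\frac1{J_0+1}+\sum_{J=1}^{J_0}\frac{\Pr({\cal E}_J^c)}{J(J+1)}\le\frac{C_0\phi}\varepsilon+\frac{C_0J_0}{\varepsilon^4L^2}\le\frac{2C_0}{\varepsilon^4}\,\phi . \qquad\Box $$

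\medskip
The minimum of $\phi$ over $D$ is $1/n$, and it is attained at $D=n$. Up to constants, the smallest positive definite sample is thus the worst of all samples.

The effect is not confined to $\Sigma=I$. For $D\ge n$ and $\eta_k=0$ the step is invariant under linear changes of variables. By (\ref{beta}), $D=n$ then gives $E_k[e_{k+1}]\ge(1-2/(n+1))e_k$ for every $\Sigma$. Take $\sigma_i=i^{-p}$ with $p>1$, and $\eta_k=\nu_k=0$. Halving the expected error takes at least order $n$ iterations with $D=n$. By Corollary \ref{complexity}, a number of iterations independent of $n$ suffices if half of each sample is discarded.

All the bounds above count outer iterations. We have not bounded the number of step halvings, which may be large because $s^k$ may be very long. Nor have we studied rounding errors, to which CG is sensitive on inconsistent systems \cite{llr}.

\section{Appendix}

{\bf Proof of Lemma \ref{kernel}.} The vector $u=\Sigma^{-1/2}Q_Dw$ is orthogonal to every $a_i$, so $u\in\ker B$. Hence
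$$ \|Q_Dw\|^2=g^Tu\le\|Pg\|\,\|u\|\le\|Pg\|\,\|Q_Dw\|/\sqrt{\sigma_n}, $$
which is the first claim.

For the second, condition on the first $j$ pairs. We may assume $Q_jw\ne0$. Let $\hat w=Q_jw/\|Q_jw\|$, $r={\rm rank}\,Q_j\ge n-j$ and $Y=\|Q_jz_{j+1}\|^2$. Put $V=(z_{j+1}^T\hat w)^2/Y\in[0,1]$, with $V=0$ if $Y=0$. The difference $Q_j-Q_{j+1}$ is the projector onto the span of $Q_jz_{j+1}$, so $Z_{j+1}=(1-V)Z_j$. Since $E[zz^T]=I$, we have $EY=r$ and $E[VY]=1$. By A2 and $V^2\le V$,
$$ r\,EV=1+E[V(r-Y)]\le1+\sqrt{(h-2)\,r\,EV}\le1+\frac{h-2}2+\frac{r\,EV}2 . $$
Therefore $EV\le h/r\le h/(n-j)$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{deflation}.} The argument is a version of the small-ball method \cite{km}. Let $y_i=\sqrt{\ell''(a_i^Tx,b_i)}\,a_i$, so that $B=\frac1D\sum_iy_iy_i^T$. Let $H=E[yy^T]=\nabla^2f(x)$ and $\tilde H=H+M\lambda I$, and put $h_1=h\kappa_0^2$.

Assumption A2 for projectors of rank one gives $E(a^Tu)^4\le h\|u\|_\Sigma^4$. Thus $E(y^Tu)^4\le h_1\|u\|_H^4$, and H\"older's inequality yields
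\be\label{holder}
E|y^Tu|\ge\frac{(E(y^Tu)^2)^{3/2}}{(E(y^Tu)^4)^{1/2}}\ge\frac{\|u\|_H}{\sqrt{h_1}} .
\ee
Define
$$ \Delta=\sup_{\|u\|_{\tilde H}\le1}\Big(E|y^Tu|-\frac1{D'}\sum_{i\le D'}|y_i^Tu|\Big)\ge0 . $$
Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle \cite[Chapter 11]{blm} give
$$ E\Delta\le\frac2{D'}\,E\sup_{\|u\|_{\tilde H}\le1}\sum_{i\le D'}\epsilon_iy_i^Tu=\frac2{D'}\,E\Big\|\sum_{i\le D'}\epsilon_i\tilde H^{-1/2}y_i\Big\|\le2\sqrt{\frac{\tr(\tilde H^{-1}H)}{D'}} . $$
Since $H\preceq M\Sigma$, we have $\tr(\tilde H^{-1}H)\le d(\lambda)=\gamma D\le8h\gamma D'=D'/(144h_1)$. So $E\Delta\le1/(6\sqrt{h_1})$. By Markov's inequality, the event ${\cal G}=\{\Delta\le1/(2\sqrt{h_1})\}$ has probability at least $2/3$.

On ${\cal G}$, (\ref{holder}) shows that every $u$ satisfies
$$ \|u\|_H\le\frac{\sqrt{h_1}}{D'}\sum_{i\le D'}|y_i^Tu|+\frac12\|u\|_{\tilde H} . $$
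Squaring gives $\|u\|_H^2\le2h_1(D/D')\,u^TBu+\frac12(\|u\|_H^2+M\lambda\|u\|^2)$. As $D/D'\le8h$, we conclude that $m\Sigma\preceq H\preceq KB+M\lambda I$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{smalleig}.} The Gram determinant of $Bg,B^2g,\dots,B^Dg$ is a polynomial in $(y_1,\dots,y_D)$. It is nonzero when the $y_i$ are mutually orthogonal, have distinct lengths and are not orthogonal to $g$. By A3 it is therefore nonzero almost surely. In that case $B$ has $D$ distinct relevant eigenvalues. Since its rank is at most $D$, $\delta$ is its $D$-th largest eigenvalue.

Let $l$ be the number of $\sigma_i$ that exceed $\lambda$. From (\ref{effdim}), $l\le2\gamma D$ and $\sum_{i>l}\sigma_i\le2\lambda\gamma D$. Let $\Pi$ be the orthogonal projector onto the span of the last $n-l$ eigenvectors of $\Sigma$. The sum of the $n-l$ smallest eigenvalues of $B$ is at least $(D-l)\delta$. By Ky Fan's principle it is at most $\tr(\Pi B)$. Hence
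$$ E\delta\le\frac{M\sum_{i>l}\sigma_i}{D-l}\le\frac{2\gamma}{1-2\gamma}\,M\lambda\le M\lambda. \qquad\Box $$

\end{document}
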